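# The Price of Versatility: Best-of-Both-Worlds Dueling Bandits beyond Pseudo-Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed dueling bandit algorithms that must handle both stochastic and adversarial preferences. Saha and Gaillard (2022) obtained Condorcet regret $O(\sum_i \log T/\Delta_i)$ together with adversarial *pseudo-regret* $O(\sqrt{KT})$. We ask whether pseudo-regret can be replaced by *expected regret*, where the comparator is chosen after the run. For multi-armed bandits with an oblivious adversary, this replacement is free. For dueling bandits it is not: every algorithm with their stochastic bound has linear expected regret on oblivious sequences with three arms and one change.

We then determine the price. Sort the gaps as $\Delta_2\le\dots\le\Delta_K$. On every strongly stochastically transitive matrix, the best Condorcet regret compatible with sublinear expected regret is asymptotically
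$$\Theta\Big(\sum_{i=2}^K \frac{\log\min\{i,\,1/\Delta_2\}}{\Delta_i}\,\log T\Big).$$
For general Condorcet matrices, we find the optimal rate in terms of the gaps and one further parameter. A single anytime algorithm attains these rates and has expected regret $O(\sqrt{KT\log K})$ on every oblivious sequence.

## 1 Introduction

Many learning systems receive feedback as comparisons: a user clicks one of two results, or an annotator picks one of two answers. The designer rarely knows whether the underlying preferences are stable. It is therefore useful to have one algorithm that learns quickly when they are stable and stays safe when they are not.

**Dueling Bandits Problem (DB).** In each round the learner selects two of $K$ arms and observes which one wins (Yue et al., 2012). Its regret $R_T(k)$ against arm $k$ is the total margin by which $k$ would have beaten the selected arms. The *pseudo-regret* is $\max_k\mathbf E R_T(k)$, and the *expected regret* is $\mathbf E\max_k R_T(k)$.

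The difference matters already for rock–paper–scissors. A learner that draws one arm uniformly and plays it forever has zero pseudo-regret, although every run has linear regret. For a fixed matrix, it is the expected regret that measures how exploitable the empirical play is.

**Related Works.** Komiyama et al. (2015) found the optimal stochastic rate when there is no adversarial requirement. Dudík et al. (2015) and Gupta and Saha (2021) proved $\tilde O(\sqrt{KT})$ high-probability bounds, without a logarithmic stochastic guarantee. Gajane et al. (2015) proved an $\Omega(\sqrt{KT})$ lower bound.

Saha and Gaillard (2022) gave the first best-of-both-worlds result for general DB. Their algorithm, Versatile-DB, runs two copies of Tsallis-INF (Zimmert and Seldin, 2021) in the sparring reduction of Ailon et al. (2014). Ito et al. (2025) extended it to zero-sum games, and Akash et al. (2026) to multi-dueling bandits. All three results concern pseudo-regret.

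In multi-armed bandits (MAB) with an oblivious loss sequence, the two regrets coincide, so Tsallis-INF is optimal for both. Against *adaptive* adversaries, Auer and Chiang (2016) showed that $\tilde O(\sqrt T)$ expected regret rules out stochastic regret $O((\log T)^\beta)$ for every $\beta<2$. This matches the $\log^2T$ rate of Bubeck and Slivkins (2012).

Oblivious DB lies between these two cases. The matrices are fixed in advance, but the performance of each comparator depends on what the learner plays. This leaves two questions.

**Unresolved Question #1.** Saha and Gaillard ask in which settings reductions to MAB must fail.

> *Does the MAB guarantee for expected regret against oblivious adversaries carry over to DB?*

**Unresolved Question #2.** In the reduction, each player faces an adaptive opponent, which suggests a cost of $\log^2T$.

> *Is $O(\log T)$ Condorcet regret compatible with sublinear expected regret, and with what dependence on the instance?*

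**Our Contributions.**

1. **A separation between DB and MAB.** The answer to the first question is no. Versatile-DB, and every algorithm with its stochastic bound, has linear expected regret (Section 3).
2. **Lower bounds.** On every transitive instance, arm $i$ costs an extra factor $\log\min\{i,1/\Delta_2\}$. Large margins between suboptimal arms can cost more (Section 4).
3. **A matching algorithm.** The answer to the second question is yes, and both lower bounds are tight up to universal constants (Section 5). To our knowledge, this is the first DB algorithm that combines $O(\log T)$ Condorcet regret with sublinear adversarial expected regret.

## 2 Problem Formulation

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $x_+=\max\{x,0\}$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le (p-q)^2/(q(1-q))\le 6(p-q)^2$ for $q\in[1/4,3/4]$.

**Setup.** Preference matrices $P_1,P_2,\dots\in[0,1]^{K\times K}$ are fixed in advance. The margins $A_t(i,j)=P_t(i,j)-1/2$ are skew-symmetric, and we always modify $A(i,j)$ and $A(j,i)$ together. In round $t$ the learner picks $(k_{+1,t},k_{-1,t})$ and observes $o_t\sim\mathrm{Ber}(P_t(k_{+1,t},k_{-1,t}))$. The outcome of a self-duel is recorded as $1/2$. Algorithms know $K$ but not $T$.

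**Objective.** Define
$$R_T(k)=\frac12\sum_{t\le T}\big(A_t(k,k_{+1,t})+A_t(k,k_{-1,t})\big),\qquad \mathcal R_T=\mathbf E\max_k R_T(k).$$
An algorithm is **robust** if $\sup\mathcal R_T=o(T)$, where the supremum is over sequences that change at most once. Our lower bounds assume only this.

In the stochastic setting, $P_t=P$ has a Condorcet winner. We label it $1$ and sort the gaps $\Delta_i=A(1,i)$ as $0<\Delta_2\le\dots\le\Delta_K$. The Condorcet regret is $R_T^{\rm cw}=R_T(1)$. Put
$$H=\sum_{i\ge2}\frac1{\Delta_i},\qquad q_i=\min\Big\{i,\frac1{\Delta_2}\Big\},\qquad \kappa(P)=\max_{i,j\ge2}\frac{|A(i,j)|}{\Delta_i\Delta_j},$$
$$\mathcal H(\Delta,\kappa)=\sum_{i\ge2}\frac{\log(q_i+\kappa\Delta_i)}{\Delta_i}.$$
Since $q_i\ge2$, we have $H\lesssim\mathcal H(\Delta,\kappa)$.

We call $P$ **winner-dominant** if $A(k,j)\le\Delta_j$ for all $k$ and all $j\ge2$. That is, no arm beats $j$ by more than the winner does. Strong stochastic transitivity implies this property, so it holds for all Bradley–Terry and linear utility models with a unique best arm.

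## 3 Warm-Up: Three Arms and One Change

**Main Ideas.** A learner with logarithmic regret misses a change of preferences with constant probability. In MAB, the runs that notice the change earn negative regret, which pays for the runs that miss it. Auer and Chiang (2016) identified this compensation and suppressed it with an adaptive adversary. We use their geometric time windows, but limit the compensation with a fixed preference cycle. When arm $i$ starts to beat the winner, a third arm that beats $i$ makes playing $i$ expensive.

Fix a robust algorithm and a Condorcet matrix $P$. For an integer $T_0$, let $n_{ij}$ be the expected number of duels between $i\ne j$ in rounds $(T_0,8T_0]$ under $P$. Let $n_i=\sum_{j\ne i}n_{ij}$. The expected Condorcet regret in this window is at least $\frac12\sum_{i\ge2}\Delta_in_i$. Summing over $T_0=1,8,8^2,\dots$ gives
$$\liminf_{T\to\infty}\frac{\mathbf E R^{\rm cw}_T}{\log T}\ge\frac1{2\log8}\sum_{i\ge2}\Delta_i\liminf_{T_0\to\infty}n_i. \tag{1}$$
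The *switch to $P'$* is the sequence that equals $P$ up to round $T_0$ and $P'$ afterwards.

**Lemma 1.** *Let $i\ge2$, $A'(i,1)=\Delta_i/2$ and $V>0$. Suppose that for every $T_0$, under the switch to $P'$, every run satisfies $\max_kR_{8T_0}(k)\ge-2\Delta_iT_0/V$. Then*
$$\liminf_{T_0\to\infty}\sum_{j<k}n_{jk}\,\mathrm{kl}\big(P(j,k),P'(j,k)\big)\ge\log(1+V).$$

*Proof.* Let $E$ be the event that at most $\Delta_iT_0/2$ of the first $8T_0$ duels differ from $(1,1)$. Under $P$, each such duel costs at least $\Delta_2/2$. Robustness and Markov's inequality therefore show that the probability $\pi$ of $E$ tends to $1$.

Let $\pi'$ be the probability of $E$ under the switch. There, $E$ implies
$$R_{8T_0}(i)\ge-\Delta_iT_0+\tfrac72\Delta_iT_0-\tfrac12\Delta_iT_0=2\Delta_iT_0.$$
Robustness gives $\pi'-(1-\pi')/V\le o(1)$, so $\pi'\le 1/(1+V)+o(1)$.

By the chain rule, the sum in the statement is the divergence between the two laws of the history. By data processing it is at least $\mathrm{kl}(\pi,\pi')$ (see Garivier et al., 2019). The claim follows. ∎

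**Lemma 2.** *Let $i,j\ge2$ be distinct, with $A(k,j)\le\Delta_j$ for all $k$. Obtain $P'$ from $P$ by setting $A'(i,1)=\Delta_i/2$ and $A'(j,i)=\beta\in(0,1/2]$. Then Lemma 1 applies with $V=\beta/(2\Delta_j)$.*

*Proof.* Let $Y$ be half the number of slots occupied by arm $i$ in rounds $(T_0,8T_0]$. Under the switch, every run satisfies
$$R_{8T_0}(1)\ge-\tfrac12\Delta_iY,\qquad R_{8T_0}(j)\ge\beta Y-8\Delta_jT_0.$$
Averaging with weights proportional to $\beta$ and $\Delta_i/2$ eliminates $Y$. This gives $\max_kR_{8T_0}(k)\ge-4\Delta_i\Delta_jT_0/\beta$. ∎

**Theorem 1.** *Let $K=3$, $A(1,2)=A(1,3)=\Delta$ and $A(2,3)=1/2$. Every robust algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathbf E R^{\rm cw}_T}{\log T}\ge\frac{\log(1+1/(4\Delta))}{57\Delta}.$$

*Proof.* Apply Lemma 2 with $i=3$, $j=2$ and $\beta=1/2$. Only the pair $\{1,3\}$ changes, and its divergence is at most $13.5\Delta^2$. Now use (1) and $27\log 8<57$. ∎

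**Corollary 1.** *Suppose that for some constant $C$, an algorithm has $\limsup_T\mathbf E R^{\rm cw}_T/\log T\le CH$ on all three-armed Condorcet matrices. Then there is $c>0$ such that, for infinitely many $T$, some sequence with at most one change has $\mathcal R_T\ge cT$.*

Indeed, for small $\Delta$ the hypothesis contradicts the conclusion of Theorem 1, so the algorithm is not robust. The corollary covers Versatile-DB, whose limit superior is at most $4H+4\le5H$ (Saha and Gaillard, 2022, Corollary 1).

## 4 Lower Bounds for General Preferences

The example above has a large margin between two suboptimal arms. If $P$ has no such margin, the adversary must create one, and the learner can look for it by dueling suboptimal arms against each other. With many arms, however, the learner cannot afford to watch every pair closely.

**Theorem 2.**

*(a) On every winner-dominant matrix, every robust algorithm satisfies*
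$$\liminf_{T\to\infty}\mathbf E R^{\rm cw}_T/\log T\gtrsim\mathcal H(\Delta,0).$$

*(b) Let $K\ge3$. For every gap vector $\Delta$ and every $\kappa\in[0,1/(2\Delta_2\Delta_3)]$, there is a matrix with these gaps and $\kappa(P)\le\kappa$ on which every robust algorithm satisfies*
$$\liminf_{T\to\infty}\mathbf E R^{\rm cw}_T/\log T\gtrsim\mathcal H(\Delta,\kappa).$$

The interval in (b) contains every possible value of $\kappa(P)$.

*Proof.* (a) By (1), it suffices to show that $\liminf\Delta_i^2n_i\gtrsim\log q_i$ for each $i\ge2$.

For $i=2$, set $A'(2,1)=\Delta_2/2$ and $A'(2,k)=A(2,k)_+$ for $k\ge3$. Winner-dominance gives $A(2,k)\ge-\Delta_2$. Hence $R_{8T_0}(2)\ge-\Delta_2T_0$ on every run, and the total divergence is at most $14\Delta_2^2n_2$. Lemma 1 with $V=2$ proves the claim.

For $i\ge3$, take $2\le j<i$ and $\beta\le1/4$. Since $|A(j,i)|\le\Delta_i$, Lemma 2 gives
$$14\Delta_i^2n_{1i}+6(\beta+\Delta_i)^2n_{ij}\ge\log\Big(1+\frac{\beta}{2\Delta_j}\Big)-o(1). \tag{2}$$
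We use (2) twice. Only finitely many alternatives occur, so the $o(1)$ is uniform.

- Take $\beta=\min\{1/4,\sqrt i\,\Delta_i\}$ and let $j$ minimize $n_{ij}$, so that $n_{ij}\le n_i/(i-2)$. The left side is $O(\Delta_i^2n_i)$, and $\beta/(2\Delta_j)\ge\min\{1/(8\Delta_i),\sqrt i/2\}$.
- Take $\beta=\Delta_i/2$ and $j=2$. The left side is again $O(\Delta_i^2n_i)$, and $\beta/(2\Delta_j)=\Delta_i/(4\Delta_2)$.

The product of the two ratios is at least $\sqrt{q_i}/32$. Adding the two inequalities gives
$$\liminf\Delta_i^2n_i\gtrsim\log(1+\sqrt{q_i}/32)\gtrsim\log q_i.$$

(b) Consider three matrices with gaps $\Delta$. In each, the unspecified pairs of suboptimal arms are tied. If $\kappa=0$, the first matrix suffices.

- All suboptimal arms are tied. Part (a) gives the bound $\mathcal H(\Delta,0)$.
- Set $A(2,i)=\min\{1/2,\kappa\Delta_2\Delta_i\}$ for $i\ge3$. Lemma 2 with $j=2$ and $\beta=A(2,i)$ changes only the pair $\{1,i\}$. Thus, for every $i\ge3$,
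$$\liminf\Delta_i^2n_i\gtrsim\log\big(1+\min\{1/(4\Delta_2),\kappa\Delta_i/2\}\big)\gtrsim\log(1+\kappa\Delta_i).$$
The last step uses $\kappa\Delta_i\le1/(4\Delta_2^2)$.
- Set $A(3,2)=\kappa\Delta_2\Delta_3$. Lemma 2 with $i=2$, $j=3$ and $\beta=A(3,2)$ gives $\liminf\Delta_2^2n_2\gtrsim\log(1+\kappa\Delta_2)$.

Since $\log(q_i+\kappa\Delta_i)\le\log q_i+\log(1+\kappa\Delta_i)$, the three bounds from (1) sum to $\gtrsim\mathcal H(\Delta,\kappa)$. Choose the matrix with the largest bound. ∎

## 5 Best-of-Both Dueling for Expected Regret: A Matching Algorithm

**Main Ideas: Algorithm Audit-DB.** The algorithm plays its estimated winner against itself and occasionally audits a pair of arms. After an alarm it switches to an adversarial algorithm. Runs with a late alarm can have linear regret, so runs with an early alarm must earn negative regret against *all* arms.

They do so with a side bet on arms that have started to beat the leader. The bet spends the lead accumulated over the other arms. A run cannot tell whether its alarm was early, so it may spend a lead that it no longer has. We handle this with two properties of the bet:

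- Its gain is at least the square of its spending.
- Its starting time is memoryless, so early runs reproduce the bets of late runs with sufficient probability.

Several ingredients are borrowed. Testing and then switching is due to Bubeck and Slivkins (2012). Weak tests and compensation by negative regret are due to Auer and Chiang (2016). Our audit samples at a rate inversely proportional to an estimated lead, as log-barrier methods do (Wei and Luo, 2018). The bet uses the Prod update (Cesa-Bianchi et al., 2007) with a heavily weighted baseline (Even-Dar et al., 2008; Sani et al., 2014).

**Stages.** Let $\Lambda\ge10^4$ be a sufficiently large universal constant, and let $M_1$ be a sufficiently large integer depending only on $\Lambda$. The algorithm runs in stages with parameters $M=M_1,M_1^2,M_1^4,\dots$. Within a stage, count rounds from $1$ and set
$$N=t_0=M^{20},\qquad B=M^7,\qquad \ell_b=\lfloor t_{b-1}/B\rfloor,\qquad t_b=t_{b-1}+\ell_b.$$
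Block $b\ge1$ consists of rounds $(t_{b-1},t_b]$. The stage ends at the first $t_b\ge M^{80}$, so it has $O(B\log M)\le M^8$ blocks.

Let **Spar** denote the sparring reduction with two copies of anytime Exp3-IX (Neu, 2015). Each copy chooses one arm and takes its opponent's outcome as its loss.

**Algorithm 1: one stage of Audit-DB.**

**Step 1. Calibrate (rounds $1,\dots,N$).** Try each arm as a candidate, starting with the previous stage's leader if there is one. Duel the candidate in round-robin against its unresolved opponents, using fresh samples. After $n$ duels with opponent $i$, let $\bar a$ be the candidate's mean margin and let $e_n=\sqrt{60\log M/n}$.

- If $\bar a\ge2e_n$, resolve $i$ and set $d_i=\bar a/2$.
- If $\bar a<-e_n$, reject the candidate.

The first candidate to resolve all its opponents is the *leader*, which we call $1$. Put
$$\theta_0=\min\Big\{\sum_{i\ge2}1/d_i,\ \max_{i\ge2}d_i^{-2}\Big\}.$$
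Duel each pair of distinct arms $i,j\ge2$ with $\theta_0d_id_j<1$ exactly $\lceil50\log M/(\theta_0d_id_j)^2\rceil$ times. Let $\theta$ be $\theta_0$ plus the largest value of $|\text{mean margin}|/(d_id_j)$ over these pairs (zero if there are none). Play $(1,1)$ until round $N$.

Calibration *fails* if $K>M$, if all candidates are rejected, if the leader has some $d_i<1/M$, or if $N$ rounds do not suffice. In that case, run Spar for the rest of the stage.

**Step 2. Watch (until an alarm).** Put $L_i=\Lambda\log(2\theta d_i)$. List the following audits, for all distinct $i,j\ge2$ and all integers $k\ge0$ for which $\epsilon<1$.

| Pair | Level $\mu$ | Tolerance $\epsilon$ | Weight |
|---|---|---|---|
| $(i,1)$ | $-d_i$ | $4^kd_i/2$ | $8^kL_i$ |
| $(j,i)$ | $\theta d_id_j$ | $4^k\theta d_id_j$ | $8^k$ |

In each block, select at most one audit, each with probability $\text{weight}/B$. If none is selected, play $(1,1)$ throughout the block.

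An audit on a block of length $\ell$ starts with $W=1$ and $\gamma=10^4/\epsilon^2$. In each round it does the following.

- With probability $p=\frac\gamma\ell(1+1/W)$, duel the audited pair and set $Z=(o_t-\frac12-\mu-\frac\epsilon2)/p$. Otherwise play $(1,1)$ and set $Z=0$.
- Update $W\leftarrow W-4Z/(\epsilon\ell)$.
- If $W\le1/M$, raise an *alarm* and finish the block with $(1,1)$.

**Step 3. Recover (after an alarm in block $\tau$).** Independently draw a fee $\rho\in\{\frac12,\frac14,\dots\}$ with probability $\rho$, and a start $u\ge\tau$ with probability $\frac1B(1-\frac1B)^{u-\tau}$. In each round of a block $b>\tau$, do exactly one of the following.

- With probability $M^9/\ell_b$, *probe* a uniformly random pair in $[K]^2$.
- For each $i\ge2$, with probability $\dfrac{t_\tau}{t_u}\cdot\dfrac{z_b(i)}{2\theta d_i}$, *bet* by playing $(i,i)$.
- Otherwise, play one round of a fresh copy of Spar started at the alarm.

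It remains to define the positions $z_b$. Let $\hat A_b(i,j)$ be $K^2/M^9$ times the sum of $o_t-\frac12$ over the block's probes of $(i,j)$, clipped to $[-\frac12,\frac12]$. Put $\lambda_b=\ell_b/t_u$ and
$$\hat a_b(i)=\frac{\hat A_b(i,1)}{d_i},\qquad \hat w_b=1+\max\Big\{0,\ \max_{i\ge2}\hat a_b(i),\ \max_{i,j\ge2}\frac{\hat A_b(j,i)}{\theta d_id_j}\Big\},\qquad r_b(i)=\hat a_b(i)-2\rho\hat w_b.$$
Block $b$ is *active* if
$$\rho\ge1/M,\qquad b>u,\qquad t_b\le t_u/\rho,\qquad \sum_{u<s<b}\lambda_s\|z_s\|_1\hat w_s<\rho/8.$$
In inactive blocks, $z_b=0$. In active blocks,
$$\omega_b(i)=M^{-100}\prod_{u<s<b}\big(1+M^2\lambda_sr_s(i)\big),\qquad z_b(i)=\frac{\omega_b(i)}{1+\sum_{j\ge2}\omega_b(j)}.$$

**Theorem 3.** *For every oblivious sequence and every $T\ge1$, Audit-DB satisfies*
$$\mathcal R_T\lesssim\sqrt{KT\log K}.$$
*For every Condorcet matrix $P$, it also satisfies*
$$\mathbf E R^{\rm cw}_T\lesssim\mathcal H(\Delta,\kappa(P))\log T+(K/\Delta_2)^{O(1)}.$$

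The proof is given in Appendices A–C. The constants and the additive term are large, so the theorem determines the optimal coefficient of $\log T$ but does not give a practical method.

## 6 Improvements over Existing Dueling Bandit Results

The following comparison is used here and in Appendix B.

**Lemma 3.** *For every $\kappa\ge0$,*
$$\sum_{i\ge2}\frac{\log\big(2+\min\{H\Delta_i,\Delta_2^{-2}\}+\kappa\Delta_i\big)}{\Delta_i}\lesssim\mathcal H(\Delta,\kappa).$$

*Proof.* The minimum is at most $q_i^2(1+H\Delta_i/i^2)$. So the argument of the logarithm is at most $2(q_i+\kappa\Delta_i)^2(1+H\Delta_i/i^2)$. The last factor contributes at most $\sum_{i\ge2}H/i^2\le H$ to the sum. ∎

### 6.1 Transitive Preferences

**Corollary 2.** *On every winner-dominant matrix, the best coefficient of $\log T$ among robust algorithms is*
$$\asymp\sum_{i\ge2}\frac{\log\min\{i,1/\Delta_2\}}{\Delta_i},$$
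*and Audit-DB attains it.*

*Proof.* Winner-dominance gives $\kappa(P)\le1/\Delta_2$, hence $\kappa(P)\Delta_i\le\min\{H\Delta_i,\Delta_2^{-2}\}$. Lemma 3 with $\kappa=0$ then yields $\mathcal H(\Delta,\kappa(P))\lesssim\mathcal H(\Delta,0)$. Combine Theorems 2(a) and 3. ∎

With equal gaps $\Delta\le1/K$, the optimal regret is $\Theta(K\log K\cdot\log T/\Delta)$. The corresponding MAB rate is $\Theta(K\log T/\Delta)$. So the separation occurs even on the simplest Bradley–Terry instance.

**Remark.** Dueling known losers against each other is necessary for optimality in general. Suppose a robust algorithm does so only $o(\log T)$ times in expectation on a winner-dominant matrix. Summing (2) over windows, with $j=2$ and $\beta=1/4$, shows that its coefficient is $\gtrsim\log(1/\Delta_2)\sum_{i\ge3}1/\Delta_i$.

### 6.2 General Condorcet Preferences

By Theorems 2(b) and 3, $\mathcal H(\Delta,\kappa)$ is the optimal bound in terms of $\Delta$ and $\kappa$. For $K\ge3$ and equal gaps, the worst matrix costs $\Theta(K\log(1/\Delta)\log T/\Delta)$. In particular, the dependence on the horizon is $\log T$ on every Condorcet matrix. The $\log^2T$ barrier for adaptive MAB does not apply here.

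## 7 Discussions

The guarantee of Versatile-DB cannot be extended from pseudo-regret to expected regret, even for oblivious adversaries. We determined the necessary loss on every winner-dominant matrix, and in the worst case for every $(\Delta,\kappa)$.

**Future Works.** We do not claim optimality on each individual matrix outside the winner-dominant class. A finer answer may need to account for hedging a bet with other arms. It would also be useful to reduce the additive term in Theorem 3 and to add a guarantee under corruptions.

---

# Supplementary Material

## A Analysis of the Subroutines

Throughout, $M\ge M_1$ is large. Any successful calibration, in any environment, gives
$$K\le M,\qquad 1/M\le d_i\le1/4,\qquad \theta d_i\ge1,\qquad \theta\le2M^2. \tag{3}$$
Hence every audit has $|\mu|\le1$ and $\epsilon\ge1/(2M)$, and the audit weights sum to at most $M^4\le B/2$. Before an alarm, an audit has $p\le M^4/\ell$. Also, $\ell_b\ge M^{13}$, and the betting probabilities sum to at most $1/2$. So all probabilities in Algorithm 1 are valid.

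**Lemma 4 (Audits).**

*(i) If the audited margin has block average at least $\mu+\epsilon$, the audit raises an alarm with probability at least $1/2$.*

*(ii) If the margin is at most $\mu$ in every round, the alarm probability is at most $M^{-100}$, and the expected number of audited duels is at most $2\gamma$.*

*Proof.* (i) Without an alarm, $\sum Z<\epsilon\ell/4$, whereas the conditional means of $Z$ sum to at least $\epsilon\ell/2$. The centered sum, stopped at the alarm, has variance at most $4\ell^2/\gamma$, since $|pZ|\le2$ and $p\ge\gamma/\ell$. By Chebyshev's inequality, the probability of no alarm is at most $64/(\gamma\epsilon^2)<1/2$.

(ii) Write the update as $W\leftarrow W(1+\zeta)$. Since $pW\ge\gamma/\ell$, conditionally on the past,
$$|\zeta|\le\frac8{\epsilon\gamma}\le10^{-3},\qquad \mathbf E\zeta\ge\frac2{\ell W},\qquad \mathbf E\zeta^2\le\frac{64}{10^4\,\ell W}.$$
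On this range, $(1+\zeta)^{-100}\le1-100\zeta+10^4\zeta^2$. So $W^{-100}$, stopped at the alarm, is a positive supermartingale started at $1$. Markov's inequality bounds the alarm probability. Jensen's inequality gives $\mathbf E[1/W]\le1$ in each round, which bounds the number of duels. ∎

**Lemma 5 (Spar).** *Among the first $T$ rounds of a stage, the rounds given to Spar have expected maximal regret $\lesssim\sqrt{KT\log K}$.*

*Proof.* Neu (2015, Theorem 1) proves the following for adaptive losses in $[0,1]$. For every $\delta>0$, with probability at least $1-\delta$, anytime Exp3-IX has regret at most
$$4\sqrt{KT\log K}+\big(2\sqrt{KT/\log K}+1\big)\log(2/\delta).$$
Integrating over $\delta$ bounds the expected positive part of its regret by $O(\sqrt{KT\log K})$. Pad each player's rounds to $T$ with constant loss vectors, which does not change its regret.

We now use the reduction identity of Saha and Gaillard. Draw a full outcome table in each round, with $o_t(j,k)=1-o_t(k,j)$. The two players' regrets against $k$ sum to
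$$\sum_t\big(o_t(k,k_{+1,t})+o_t(k,k_{-1,t})-1\big).$$
This equals twice the dueling regret against $k$, plus a martingale with bounded increments. The expected maximum of the absolute values of these $K$ martingales is $O(\sqrt{T\log K})$. ∎

## B Regret Analysis of Algorithm 1: Stochastic Regime

Call a stage *mature* if $M\ge3K/\Delta_2$. The stages up to and including the first mature one have total length $(K/\Delta_2)^{O(1)}$.

In a mature stage, Hoeffding's inequality and a union bound give an event of probability at least $1-M^{-90}$ on which both of the following hold:

- Every candidate's mean margin is within $e_n$ of its expectation, for all $n\le N$.
- Every mean margin used to compute $\theta$ is within $\theta_0d_id_j$ of its expectation.

On this event, the Condorcet winner is never rejected. It resolves $i$ by the time $3e_n\le\Delta_i$, and then $d_i\le\Delta_i\le3d_i$. A wrong candidate never resolves the winner and is rejected by the time $3e_n\le\Delta_2$. So calibration succeeds within $O(M^4\log M)$ rounds. Moreover,
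$$|A(i,j)|\le\theta d_id_j\quad(i,j\ge2),\qquad \theta\le18\min\{H,\Delta_2^{-2}\}+9\kappa(P). \tag{4}$$
Every audit therefore satisfies the hypothesis of Lemma 4(ii), and an alarm has probability at most $M^{-92}$. A stage has at most $2M^{80}$ rounds, so alarms and the complement of the event contribute $O(1)$ to the expected regret.

Now suppose the previous stage was also mature. The first candidate is then wrong with probability at most $M^{-45}$, which adds at most $NM^{-45}$ to the calibration cost. If the first candidate is correct, confirming it costs $O(H\log M)$.

Pairs of suboptimal arms are sampled for $\theta$, or audited, only if $\theta_0=\sum_i1/d_i$. In that case,
$$\sum_{i,j\ge2}\frac{\Delta_i+\Delta_j}{(\theta_0d_id_j)^2}\le\frac6{\theta_0^2}\sum_i\frac1{d_i}\sum_j\frac1{d_j^2}\le6\theta_0\lesssim H. \tag{5}$$
So computing $\theta$ costs $O(H\log M)$.

By Lemma 4(ii), (5) and $\sum_k8^k/16^k=2$, the audits cost $\lesssim\frac1B(H+\sum_iL_i/\Delta_i)$ per block. By (4) and Lemma 3, $\sum_iL_i/\Delta_i\lesssim\mathcal H(\Delta,\kappa(P))$. There are $O(B\log M)$ blocks, so the stage costs $\lesssim\mathcal H(\Delta,\kappa(P))\log M$.

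Finally, $\log M$ doubles between stages and is $O(\log T)$ in the last one. Summing over stages proves the second bound of Theorem 3. ∎

## C Regret Analysis of Algorithm 1: Adversarial Regime

We show that, conditionally on the past, the first $T$ rounds of a stage satisfy
$$\mathbf E\max_kR_T(k)\lesssim N+\sqrt{KT\log K}. \tag{6}$$
This suffices for three reasons. The maximal regret is subadditive over stages. Stage lengths grow at least geometrically. After the first stage, $N$ is at most the square root of the previous stage's length.

If $T\le N$, then (6) is trivial. If calibration fails, it follows from Lemma 5. So condition on a successful calibration. We use only (3), and do not assume that the leader is a good arm.

Replace the matrices after round $T$ by $A_t=0$ and extend $T$ to the end of its block. This leaves the regret unchanged and at most doubles $T$. Thus we may assume $T=t_{\bar b}$. Let $\tau$ be the block of the alarm, with $\tau=\bar b$ if there is no earlier alarm.

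Let $\bar A_b$ be the average of $A_t$ over block $b$. Define $a_b$ and $w_b$ from $\bar A_b$ exactly as $\hat a_b$ and $\hat w_b$ were defined from $\hat A_b$. Put
$$X_b(i)=-N+\sum_{s=1}^b\ell_sa_s(i),\qquad m_b=\Pr(\text{no alarm in blocks }1,\dots,b),\qquad m_0=1.$$
These quantities are deterministic, because the sequence is oblivious. A block is audited with probability at most $1/2$, so $m_b\ge m_{b-1}/2$.

### C.1 The bet

Define the gain and spending of the bet by
$$g=\sum_{u<b\le\bar b}\lambda_b\langle z_b,a_b\rangle,\qquad c=\sum_{u<b\le\bar b}\lambda_b\|z_b\|_1w_b.$$
Both are zero if $\tau=\bar b$.

Let $\mathcal E$ be the event that $|\hat A_b-\bar A_b|\le M^{-3}$ entrywise for all $u<b\le\bar b$. Before clipping, each estimate is an unbiased sum of independent terms. The centered terms and the total variance are at most $M^{-7}$. By Bernstein's inequality, one estimate fails with probability at most $2e^{-M/3}$. Hence $\Pr(\mathcal E\mid\tau,u,\rho)\ge1-M^{-80}$.

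**Lemma 6.** *On $\mathcal E$, the following hold.*

*(i) $c\le1/8$ and $g\ge c^2-M^{-99}$.*

*(ii) Suppose $\rho\ge1/M$, and for some arm $i\ge2$ and some $b\in(u,\bar b]$ with $t_b\le t_u/\rho$,*
$$\sum_{u<s\le b}\lambda_s\big(a_s(i)-3\rho w_s\big)\ge\rho.$$
*Then $c\ge\rho/16$.*

*Proof.* If $\rho<1/M$, then $g=c=0$, so assume $\rho\ge1/M$. In an active block, $\lambda_s\le M^{-6}$, $1\le\hat w_s\le M$ and $|r_s(i)|\le2M$. The errors in $\hat a_s$ and $\hat w_s$ are at most $M^{-2}$. Since $w_s\ge1$,
$$a_s(i)-\tfrac52\rho w_s\le r_s(i)\le a_s(i)-\rho w_s,\qquad \tfrac12\le w_s/\hat w_s\le\tfrac32. \tag{7}$$
The stopping rule gives $c\le\frac32(\rho/8+M^{-5})\le\rho/4\le1/8$.

Put $\Omega_s=1+\sum_i\omega_s(i)$. In active blocks, $\Omega_{s+1}=\Omega_s(1+M^2\lambda_s\langle z_s,r_s\rangle)$. Also $\log\Omega_{u+1}\le M^{-99}$. So for each active $b$,
$$\sum_{u<s\le b}\lambda_s\langle z_s,r_s\rangle\ge M^{-2}\big(\log\Omega_{b+1}-M^{-99}\big). \tag{8}$$
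As $\Omega_{b+1}\ge1$, (7) and (8) give $g\ge\rho c-M^{-99}\ge c^2-M^{-99}$. This proves (i).

For (ii), if block $b$ is inactive, the spending threshold has been reached, and (7) gives $c\ge\rho/16$. Otherwise, use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $M^2\lambda_sr_s(i)^2\le4M^{-2}\le\rho/2$. This gives
$$\log\Omega_{b+1}\ge\log\omega_{b+1}(i)\ge-100\log M+M^2\sum_{u<s\le b}\lambda_s\big(a_s(i)-3\rho w_s\big).$$
The left side of (8) is therefore at least $\rho/2$. It is at most $c$, because $r_s(j)\le a_s(j)\le w_s$ for every $j$. ∎

Put $\bar c=c\mathbf 1_{\mathcal E}$. Given $u$, the law of $\bar c$ does not depend on $\tau$. Indeed, $\bar c$ is a function of $\rho$, $u$ and the probes after block $u$, whose law does not depend on the alarm. Write $\psi(u)$ for its second moment and define
$$\Gamma_b=\sum_{u\ge b}\tfrac1B\big(1-\tfrac1B\big)^{u-b}\psi(u).$$
Then $\Gamma_b=\mathbf E[\bar c^2\mid\tau=b]$. Since $t_b/t_{b-1}\ge1+\frac1{2B}$ and $(1-\frac1B)(1+\frac1{2B})^3\ge1$,
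$$\Gamma_s\ge(1-\tfrac1B)^{b-s}\,\Gamma_b\ge(t_s/t_b)^3\,\Gamma_b\qquad(s\le b). \tag{9}$$

### C.2 Decomposing the regret

Playing $(1,1)$ throughout blocks $1,\dots,\tau$ gives regret $0$ against arm $1$ and $d_j(X_\tau(j)+N)$ against $j\ge2$. The other contributions are as follows.

- Calibration, audited duels and probes occupy $O(N)$ rounds in expectation.
- Spar is covered by Lemma 5.
- The conditional means of the betting regret sum to $-t_\tau g/(2\theta)$ against arm $1$, and to at most $d_jt_\tau c$ against $j\ge2$. The martingale remainders have expected maximum $O(\sqrt{T\log K})$.

The complement of $\mathcal E$ contributes $O(1)$. By Lemma 6(i),
$$\mathbf E\max_kR_T(k)\le\mathbf EF+O\big(N+\sqrt{KT\log K}\big),$$
where
$$F=\max\Big\{-\frac{t_\tau\bar c^2}{2\theta},\ \max_{j\ge2}d_j\big(X_\tau(j)+t_\tau\bar c\big)\Big\},\qquad |F|\lesssim M^{80}.$$
It remains to show that $\mathbf EF\le O(1)$.

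Call arm $j$ *exposed at $b$* if $X_b(j)>-t_b/4$, and call $b$ *safe* if no arm is exposed. If $j$ is not exposed at $b$, then
$$d_j\big(X_b(j)+t_b\bar c\big)\le-\frac{t_b}{8\theta}\le-\frac{t_b\bar c^2}{2\theta}.$$
So for each safe $b$,
$$\mathbf E[F\mathbf 1_{\tau=b}]=-G_b,\qquad G_b:=\Pr(\tau=b)\,\frac{t_b\Gamma_b}{2\theta}\ge0. \tag{10}$$
We show that these gains pay for the unsafe blocks.

### C.3 What the absence of an alarm implies

Let $\nu_b=B\log(m_{b-1}/m_b)$. By Lemma 4(i), $\nu_b$ is at least half the weight of any audit whose block average is at least $\mu+\epsilon$.

If $a_b(i)\ge-1/2$, take the largest $k$ with $a_b(i)+1\ge4^k/2$. The corresponding audit is on the list, since its tolerance is at most $3/4$. Thus $\nu_b\ge8^kL_i/2$, while $a_b(i)+1<2\cdot4^k$.

Similarly, suppose $y=\bar A_b(j,i)/(\theta d_id_j)\ge2$, and take the largest $k$ with $y-1\ge4^k$. Then $\nu_b\ge8^k/2$, while $y-1<4^{k+1}$.

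In all cases, using $L_i\ge6$, we obtain
$$a_b(i)\le-\tfrac12+\frac{4\nu_b}{L_i},\qquad a_b(i)\le\nu_b^{2/3},\qquad w_b\le3+8\nu_b. \tag{11}$$

For each $b$, let $\sigma=\sigma(b)\in\{0,\dots,b\}$ maximize $m_st_s^{80}$ over $s\le b$. Define
$$x_b=\log\frac{m_\sigma t_\sigma^{80}}{m_bt_b^{80}}\ge0,\qquad Q_b=\frac{t_b}{t_\sigma}(x_b+80).$$
For $0<v\le t_b$, let $s(v)$ be the least index with $t_{s(v)}\ge v$. Then $\log(m_{s(v)}/m_b)\le x_b+80\log(t_b/v)$. Hence
$$\sum_{s=1}^b\ell_s\nu_s\le\sum_{s=1}^bt_{s-1}\log\frac{m_{s-1}}{m_s}=\int_0^{t_b}\log\frac{m_{s(v)}}{m_b}\,dv\le t_b(x_b+80)=Q_bt_\sigma. \tag{12}$$
Together with (11), this gives
$$X_b(i)\le t_b\Big(-\frac12+\frac{4(x_b+80)}{L_i}\Big),\qquad \sum_{s=1}^b\ell_sw_s\le9Q_bt_\sigma. \tag{13}$$
If $j$ is exposed at $b$, then (13) forces $\Lambda\log(2\theta d_j)<16(x_b+80)$. Since $\Lambda\ge10^4$,
$$x_b>x_*:=\frac{\Lambda\log2}{16}-80\ge80,\qquad \theta d_j\le e^{x_b/4}. \tag{14}$$

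### C.4 Early alarms pay for late ones

Fix an unsafe $b$, and write $\sigma,x,Q$ for $\sigma(b),x_b,Q_b$. Let $s^*$ be the first index with $m_{s^*}\le m_\sigma/2$, and put $U_b=\{\sigma+1,\dots,s^*\}$. We have $m_{s^*}\ge m_\sigma/4$ and $m_b\le e^{-x}m_\sigma<m_\sigma/4$, so $s^*<b$.

For $s\in U_b$, the index $\sigma$ also maximizes $m_{s'}t_{s'}^{80}$ over $s'\le s$. Hence $x_s\le\log4$ and $(t_s/t_\sigma)^{80}\le4$. With (14), this shows that
$$\text{every }s\in U_b\text{ is safe and has }t_\sigma\le t_s\le2t_\sigma,\qquad \Pr(\tau\in U_b)\ge m_\sigma/2. \tag{15}$$

**Lemma 7.** *If $Q\le M/2000$, then for every $s\in U_b$,*
$$\mathbf E[F_+\mid\tau=b]\le C_1Q^6e^{x/4}\,t_s\Gamma_s/\theta,$$
*where $C_1$ is a universal constant that does not depend on $\Lambda$.*

*Proof.* Only exposed arms can make $F$ positive. By (14), on $\{\tau=b\}$,
$$F_+\le\frac{e^{x/4}}\theta\Big[\big(\max_jX_b(j)+t_\sigma/8\big)_++\big(t_b\bar c-t_\sigma/8\big)_+\Big].$$
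The second term in the bracket is at most $2t_b^2\bar c^2/t_\sigma$. By (9) and $t_b\le Qt_\sigma$, its expectation is at most $2Q^5t_\sigma\Gamma_s$.

The first term is deterministic, and is at most $Qt_\sigma$ by (13). It suffices to prove that $\Gamma_s\gtrsim Q^{-5}$ whenever this term is positive. In that case, since $s$ is safe, some arm $j$ has
$$X_b(j)-X_s(j)\ge t_\sigma/8.$$

Put $\varepsilon=16^{-3}Q^{-2}$, and call a start $u\ge s$ *prompt* if $t_u-t_s\le\varepsilon t_\sigma$. For a prompt $u$, (11), (12) and Hölder's inequality give
$$X_{\min\{u,b\}}(j)-X_s(j)\le(\varepsilon t_\sigma)^{1/3}(Qt_\sigma)^{2/3}=t_\sigma/16.$$
Therefore $u<b$ and $X_b(j)-X_u(j)\ge t_\sigma/16$. Also $t_u\le3t_\sigma$.

Let $\rho$ be the power of two in $\big(\frac1{2000Q},\frac1{1000Q}\big]$. Then $\rho\ge1/M$ and $t_b\le t_u/\rho$. By (13),
$$\sum_{u<s'\le b}\lambda_{s'}\big(a_{s'}(j)-3\rho w_{s'}\big)\ge\frac{t_\sigma}{t_u}\Big(\frac1{16}-\frac{27}{1000}\Big)\ge\frac1{90}\ge\rho.$$
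By Lemma 6(ii), this choice of $(u,\rho)$ gives $\bar c\ge\rho/16$ on $\mathcal E$.

Let $u_1$ be the last prompt index. Given $\tau=s$, the start is not prompt with probability
$$(1-1/B)^{u_1+1-s}\le t_s/t_{u_1+1}\le(1+\varepsilon/2)^{-1}.$$
So it is prompt with probability $\gtrsim Q^{-2}$. The fee equals $\rho$ with probability $\rho$. Hence $\Gamma_s\gtrsim Q^{-2}\rho^3\gtrsim Q^{-5}$. ∎

### C.5 Summing over unsafe blocks

First consider the blocks with $Q_b>M/2000$. They satisfy
$$m_b\le(t_\sigma/t_b)^{80}e^{-x_b}=Q_b^{-80}(x_b+80)^{80}e^{-x_b}\lesssim M^{-80}.$$
Let $b_1$ be the earliest of them. The probability that $\tau$ is any such block is at most $\Pr(\tau\ge b_1)\le2m_{b_1}$. Together they contribute $O(1)$ to $\mathbf EF$.

Group the remaining unsafe blocks with $\Pr(\tau=b)>0$ by the integers $(k,l)$ for which
$$k\le x_b<k+1,\qquad 2^l\le t_b<2^{l+1}.$$
Fix a nonempty group. Let $b_1$ be its earliest member, and let $b$ be a member that maximizes $\mathbf E[F_+\mid\tau=b]$.

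The running maximum of $m_st_s^{80}$ is nondecreasing, so $m_{b_1}\le e\,2^{80}m_b$. The group therefore has probability at most
$$2m_{b_1}\lesssim m_b=m_\sigma(t_\sigma/t_b)^{80}e^{-x_b}.$$
By Lemma 7, for every $s\in U_b$, the group's contribution to $\mathbf EF$ is
$$\lesssim m_\sigma(t_\sigma/t_b)^{74}(x_b+80)^6e^{-3x_b/4}\,\frac{t_s\Gamma_s}\theta\lesssim m_\sigma\,e^{-k/2}\,\frac{t_s}{2^l}\cdot\frac{t_s\Gamma_s}\theta.$$
Average this bound over $s\in U_b$ with weights proportional to $\Pr(\tau=s)$. By (10) and (15), the contribution is at most
$$C_2\,e^{-k/2}\sum_{s\text{ safe},\ t_s<2^{l+1}}\frac{t_s}{2^l}\,G_s,$$
where $C_2$ does not depend on $\Lambda$.

For fixed $s$, the factors $t_s/2^l$ sum to at most $4$ over the admissible $l$. By (14), only $k>x_*-1$ occurs. Choose $\Lambda$ so large that
$$4C_2\sum_{k>x_*-1}e^{-k/2}\le1.$$
All groups together then contribute at most $\sum_{s\text{ safe}}G_s$, which the safe blocks cancel by (10). Hence $\mathbf EF\le O(1)$. This proves (6) and completes the proof of Theorem 3. ∎
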